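# A Short Convergence Proof for Incremental Truncated Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Truncated Wirtinger Flow, due to Kolte and Özgür, recovers a vector in $\mathbb R^n$ from $O(n)$ Gaussian quadratic measurements. We give a short analysis of both of its stages, based on a pointwise inequality and on Bernstein's inequality over one fixed net. The original proof iterates a local estimate without accounting for iterates that leave the region where it holds. We prove the stated mean squared error bound for the first $n^2$ iterations, and for all iterations conditionally on an event of probability $1-e^{-\Omega(n)}$. We obtain the unconditional bound at all times only when there are $\Omega(n^2)$ measurements.

## 1 Introduction

Fix a nonzero $x\in\mathbb R^n$, draw $a_1,\dots,a_m$ independently from $\mathcal N(0,I)$, and observe
$$y_i=(a_i^Tx)^2,\qquad 1\le i\le m .$$
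The sign of $x$ is lost, so error is measured by $\operatorname{dist}(z,x)=\min\{\|z-x\|,\|z+x\|\}$.

Incremental Truncated Wirtinger Flow (ITWF) [1] refines a spectral estimate using one randomly selected measurement per step. Theorem 1 of [1] states that for $m\ge c_0n$ and step size $c_2/n$, with probability at least $1-Cme^{-c_1n}$ over the data,
$$\mathbb E_{\mathcal I}\big[\operatorname{dist}^2(z^{(t)},x)\big]\le \nu\,(1-\rho/n)^t\,\|x\|^2. \tag{1}$$
Here $\mathbb E_{\mathcal I}$ averages over the selected indices, and all constants are universal.

The argument in [1] establishes that one step contracts the error in expectation near $x$. It uses three Lipschitz cutoffs, a fine net over triples of vectors, a separate count of sign errors, and several lemmas from [2]. We prove the same contraction, on a slightly larger neighborhood, without any of these.

Passing from one step to (1) needs an argument that is missing from [1], because an iterate can leave the neighborhood (Section 3.1). We supply one, except in a single regime. **When both $t>n^2$ and $m<c_0n^2$, we do not prove (1) as written.** There we prove it conditionally on an event of probability $1-e^{-\Omega(n)}$, and unconditionally up to an additive $e^{-\Omega(n)}\|x\|^2$. We know of no complete proof of (1) in that regime.

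| Analysis | Algorithm | Tools for the one-step bound | Probability of ever leaving the neighborhood |
|---|---|---|---|
| [1] | ITWF | Smoothing, fine nets, lemmas of [2] | Not addressed |
| [3] | Kaczmarz | VC theory, chaining | $O(\delta^2)$ |
| [4] | Kaczmarz | Hyperplane tessellations, smoothing, fine nets | $O(\delta^2)$ |
| Here | ITWF | One $1/4$-net, convexity | $e^{-\Omega(n)}$ |

*Table 1: Comparison of proofs. The relative initial error is denoted by $\delta$.*

### 1.1 Related Work

ITWF descends from the Truncated Wirtinger Flow of Chen and Candès [2]. Our treatment of the initialization follows theirs, by placing the spectral matrix between two matrices with deterministic thresholds. The observation that a harmful update requires a large value of $|a_i^T(z-x)|$ is already used in [1, 2]. One-step estimates for other incremental methods appear in [5, 6].

Tan and Vershynin [3] pointed out, in connection with [5], that such estimates cannot simply be iterated. They and, independently, Jeong and Güntürk [4] treated the randomized Kaczmarz method with a stopping time, which we also use. Our tail condition (8) is a version of condition (13) in [4]. We verify it with a convex majorant in place of their Lipschitz one, so that no fine net is needed. The exponential supermartingale is the classical drift technique of Hajek [7].

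## 2 Main Idea

### 2.1 The algorithm

We use the thresholds of [1], and write $\bar y=\frac1m\sum_i y_i$.

**Stage I.** Put $z^{(0)}=\sqrt{\bar y}\,\hat z$, where $\hat z$ is a unit leading eigenvector of
$$Y=\frac1m\sum_{i=1}^m y_i\,a_ia_i^T\,\mathbf 1\{y_i\le 9\bar y\}.$$

**Stage II.** Call an index $i$ *active* at $z$ if
$$0.3\|z\|\le |a_i^Tz|\le 5\|z\|\qquad\text{and}\qquad y_i\le 25\bar y .$$
At each step, draw $i$ uniformly from $\{1,\dots,m\}$, independently of the past. If $i$ is inactive at the current point $z$, the next point is $z^+=z$. Otherwise it is
$$z^+=z-2\mu\,\frac{(a_i^Tz)^2-y_i}{a_i^Tz}\,a_i. \tag{2}$$

### 2.2 Removing the truncation before averaging

Normalize $\|x\|=1$ and set
$$h=z-x,\qquad u_i=a_i^Tz,\qquad v_i=a_i^Tx,\qquad d_i=a_i^Th .$$
Let $w_i=1+v_i/u_i=2-d_i/u_i$ for active $i$, and $w_i=0$ otherwise. Then $z^+-x=h-2\mu w_id_ia_i$. Expanding the square, as in [1], gives
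$$\|z^+-x\|^2=\|h\|^2-4\mu b_id_i^2,\qquad b_i:=w_i\big(1-\mu\|a_i\|^2w_i\big). \tag{3}$$

The weight $b_i$ is a discontinuous function of $z$, which makes uniform concentration laborious. We avoid that task by showing that, near $x$, each index satisfies
$$b_i\ \ge\ \tfrac12\,\mathbf 1\{1\le|v_i|\le2\}\;-\;40\cdot\mathbf 1\{|d_i|>\tfrac14\}. \tag{4}$$
Multiply by $d_i^2$ and average over $i$. The first term becomes the quadratic form of a single matrix that does not depend on $z$. The second is controlled by a convex function of $h$, which only has to be checked at the vertices of a polytope.

## 3 Main Result and Discussion

**Theorem 1.** *There are universal constants $C,c_0,c_1,\kappa>0$ and $\rho,\nu\in(0,1)$ with the following property. Let $m\ge c_0n$ and $\mu=1/(100n)$. With probability at least $1-Cme^{-c_1n}$ over the sensing vectors, all three statements below hold.*

*(a) There is an event $\Sigma$, determined by the index sequence, such that $\mathbb P_{\mathcal I}(\Sigma)\ge1-e^{-\kappa n}$ and*
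$$\mathbb E_{\mathcal I}\big[\operatorname{dist}^2(z^{(t)},x)\mid\Sigma\big]\le\nu(1-\rho/n)^t\|x\|^2\qquad\text{for all }t\ge0 .$$

*(b) Without conditioning,*
$$\mathbb E_{\mathcal I}\big[\operatorname{dist}^2(z^{(t)},x)\big]\le\nu(1-\rho/n)^{\min\{t,n^2\}}\|x\|^2\qquad\text{for all }t\ge0 .$$

*(c) If $m\ge c_0n^2$, then $\Sigma$ contains every index sequence, so (1) holds for all $t\ge0$.*

The algorithm, its thresholds, the sample complexity and the form of the failure probability are those of [1]. Each step costs $O(n)$ operations. Thus (a) gives, on $\Sigma$, the Stage II complexity $O(n^2\log(1/\epsilon))$ for every target accuracy $\epsilon$. The proof is in the Appendix.

### 3.1 Why leaving the neighborhood must be considered

Take $\|x\|=1$ and any fixed radius $0<s\le1/60$. For large $n$, with high probability, $\bar y$ is close to $1$ and some index has $1\le|v_i|\le2$ and $\|a_i\|\ge3/s$. We can then choose $z$ with $\|z-x\|=s$ and $u_i=-v_i/2$. This index is active and has $w_i=-1$, so (3) gives $\|z^+-x\|>s$.

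The example does not refute (1). It shows that the ball is not invariant, so a contraction that is valid only inside it cannot be applied repeatedly without further argument. The remedy comes from the truncation itself. Inside the ball the squared error changes by only $O(1/n)$ per step, and its negative drift makes an exit exponentially unlikely.

## 4 Remarks and Future Directions

A small change to the algorithm gives (1) for all $t$ and all $m\ge c_0n$. After each step, project onto the ball with center $z^{(0)}$ and radius $\|z^{(0)}\|/120$, at a cost of $O(n)$. In the normalization of the Appendix, $\|z^{(0)}-x\|\le1/240$, so this ball contains $x$ and lies within distance $1/60$ of it. The projection cannot increase the distance to $x$, and Proposition 1 applies at every step.

For the unmodified algorithm, the remaining case of (1) appears to require a rate of return from distant points. Global convergence is known for a related method that draws a fresh measurement at each step [8], but that result does not cover reused data. We have not treated the noisy model of Theorem 2 in [1].

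## 5 Appendix

### 5.1 Proof of Theorem 1

By homogeneity take $\|x\|=1$, and choose the sign of $x$ so that $\|z^{(0)}-x\|=\operatorname{dist}(z^{(0)},x)$. We may assume that $n$ exceeds a universal constant, since enlarging $C$ makes the theorem vacuous otherwise. Put
$$r=\tfrac1{60},\qquad \theta=10^{-8}/\mu=10^{-6}n,\qquad \kappa=10^{-6}r^2/2,\qquad \sigma=e^{-\kappa n/4},$$
and write $\mathbb E_i$ for the average $\frac1m\sum_{i=1}^m$.

Lemma 1 below shows that, with the required probability, the data satisfy
$$|\bar y-1|\le0.1,\qquad \max_i\|a_i\|^2\le2n,\qquad \min_i|v_i|\ge\sigma, \tag{5}$$
$$\|z^{(0)}-x\|^2\le C_1n/m, \tag{6}$$
and, for every $h\in\mathbb R^n$ with $d_i=a_i^Th$,
$$\mathbb E_i[d_i^2]\le2\|h\|^2,\qquad \mathbb E_i\big[d_i^2\,\mathbf 1\{1\le|v_i|\le2\}\big]\ge\tfrac14\|h\|^2, \tag{7}$$
$$\mathbb E_i\big[d_i^2\,\mathbf 1\{|d_i|>15\|h\|\}\big]\le\tfrac1{640}\|h\|^2. \tag{8}$$

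Fix such data, with $c_0\ge16C_1/r^2$. Define
$$X_t=\|z^{(t)}-x\|^2,\qquad \tau=\inf\{t:X_t>r^2\},\qquad \Sigma=\{\tau=\infty\}.$$
Then $X_0\le r^2/16$ and $\operatorname{dist}^2(z^{(t)},x)\le X_t$. Take $\nu=1/2$ and $\rho=\kappa/8$, so that $\rho/n\le\mu/4$.

*(a)* By Proposition 1 below, $e^{\theta X_{t\wedge\tau}}$ is a supermartingale. Hence $e^{\theta r^2}\,\mathbb P_{\mathcal I}(\tau\le t)\le e^{\theta X_0}$ for every $t$, and
$$\mathbb P_{\mathcal I}(\Sigma^c)\le e^{-\theta r^2/2}=e^{-\kappa n}\le\tfrac12 .$$
The same proposition gives
$$\mathbb E_{\mathcal I}[X_{t+1}\mathbf 1_{\tau>t+1}]\le\mathbb E_{\mathcal I}[X_{t+1}\mathbf 1_{\tau>t}]\le(1-\mu/4)\,\mathbb E_{\mathcal I}[X_t\mathbf 1_{\tau>t}].$$
Therefore
$$\mathbb E_{\mathcal I}[X_t\mathbf 1_\Sigma]\le(1-\mu/4)^tX_0\le\tfrac14(1-\rho/n)^t. \tag{9}$$
Dividing by $\mathbb P_{\mathcal I}(\Sigma)\ge1/2$ proves (a).

*(b)* Lemma 2 below gives $X_t\le(4001/\sigma)^2$ along every trajectory. For large $n$ it follows that
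$$\mathbb E_{\mathcal I}[X_t\mathbf 1_{\Sigma^c}]\le4001^2e^{-\kappa n/2}\le\tfrac14e^{-2\rho n}\le\tfrac14(1-\rho/n)^{n^2}.$$
Adding (9) proves (b).

*(c)* If $m\ge c_0n^2$, then (6) gives $X_0\le1/(32n)$. By the last assertion of Proposition 1, $X_t$ never increases, so $\tau=\infty$. ∎

**Proposition 1.** *Assume (5), (7) and (8). Let $X=\|z-x\|^2\le r^2$ and $X^+=\|z^+-x\|^2$. Then*
$$\mathbb E_i[X^+]\le(1-\mu/4)X,\qquad \mathbb E_i\big[e^{\theta X^+}\big]\le e^{\theta X}.$$
*If also $X\le1/(32n)$, then $X^+\le X$ for every $i$.*

With Lemma 1, the first inequality recovers Proposition 1 of [1], whose neighborhood lies within $\operatorname{dist}(z,x)\le0.0143\|z\|$.

*Proof.* An active index has $\frac14\le|u_i|\le6$ and $|v_i|\le6$, so $|w_i|\le25$ and $|d_i|\le12$. Since $\mu\|a_i\|^2\le1/50$, the factor $1-\mu\|a_i\|^2w_i$ in (3) lies in $[\frac12,\frac32]$. Thus $|b_i|\le38$ for every $i$, which proves (4) when $|d_i|>\frac14$.

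Suppose instead that $|d_i|\le\frac14$. If $i$ is active, then $w_i=2-d_i/u_i\ge1$, so $b_i\ge\frac12$. If $i$ is inactive, then $b_i=0$. Moreover, $1\le|v_i|\le2$ forces $\frac34\le|u_i|\le\frac94$ and $y_i\le4$, which makes $i$ active. So (4) holds in all cases.

Let $D_i=X-X^+=4\mu b_id_i^2$. Because $15\|h\|\le\frac14$, inequalities (4), (7) and (8) give
$$\mathbb E_i[D_i]\ge4\mu\Big(\frac18-\frac{40}{640}\Big)X=\frac{\mu X}4 .$$
This is the first claim.

Next, $|D_i|\le160\mu d_i^2$, and $D_i=0$ unless $|d_i|\le12$. Hence $|\theta D_i|\le1$ and
$$\mathbb E_i[D_i^2]\le(160\mu)^2\cdot144\cdot2X\le10^7\mu^2X .$$
Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we obtain the second claim:
$$\mathbb E_i\big[e^{-\theta D_i}\big]\le1-\frac{\theta\mu X}{4}+\frac{\theta\mu X}{10}\le1 .$$

Finally, if $X\le1/(32n)$, then $d_i^2\le2nX\le1/16$ for every $i$, and (4) gives $b_i\ge0$. ∎

**Lemma 1.** *There are universal constants $C,C_1,c_1>0$ such that, if $m/n$ exceeds a universal constant, then (5)–(8) hold with probability at least $1-Cme^{-c_1n}$.*

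*Proof.* Let $g$ denote a standard normal variable. We use two standard facts [9, Lemmas 5.2 and 5.4, Proposition 5.16].

- The unit sphere has a $\frac14$-net $\mathcal N$ with at most $9^n$ points, and $\|M\|\le2\max_{p\in\mathcal N}|p^TMp|$ for every symmetric matrix $M$.
- (Bernstein.) Let $\xi_1,\dots,\xi_k$ be i.i.d., with $|\xi_j|$ at most $10$ times the square of a standard normal variable. For $0<\varepsilon\le1$, their average differs from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2k}$, where $c>0$ is universal.

Bernstein's inequality gives $\mathbb P(\|a_i\|^2>2n)\le2e^{-cn}$, and the bound on the Gaussian density gives $\mathbb P(|v_i|<\sigma)\le\sigma$. So the last two conditions in (5) fail with probability at most $m(2e^{-cn}+\sigma)$.

*One union bound.* Set $\varepsilon=K\sqrt{n/m}$, where $cK^2=1+\log9$, and take $m/n$ large enough that $\varepsilon\le10^{-3}$. Define the convex function $\psi(s)=(2s^2-225)_+$ and the four weights
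$$f_1(v)=1,\qquad f_2(v)=\mathbf 1\{1\le|v|\le2\},\qquad f_\pm(v)=v^2\,\mathbf 1\{v^2\le9(1\pm2\varepsilon)\}.$$
For each $p\in\mathcal N$, apply Bernstein's inequality to $\psi(2a_i^Tp)$ and to the four variables $f(v_i)(a_i^Tp)^2$. With probability at least $1-10e^{-n}$, all these averages are within $\varepsilon$ of their means. We work on this event.

For each of the four weights, the matrix $M_f=\mathbb E_i[f(v_i)a_ia_i^T]$ then satisfies
$$\|M_f-\mathbb EM_f\|\le2\varepsilon,\qquad \mathbb EM_f=\mathbb E[f(g)]\,I+\mathbb E[(g^2-1)f(g)]\,xx^T. \tag{10}$$
The formula for the mean follows by splitting $a_i$ into its independent components along $x$ and orthogonal to $x$.

*Conditions (5) and (7).* The weight $f_1$ gives the first part of (7) and $|\bar y-1|\le2\varepsilon$, since $\bar y=x^TM_{f_1}x$. The weight $f_2$ gives the second part of (7), since $\mathbb E f_2(g)>0.27$ and $(g^2-1)f_2(g)\ge0$.

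*Condition (8).* The convex hull of $2\mathcal N$ contains the unit ball, because its support function is at least $3/2$ in every unit direction. Also $s^2\mathbf 1\{|s|>15\}\le\psi(s)$. For unit $h$, convexity therefore bounds the left side of (8) by
$$\mathbb E_i[\psi(a_i^Th)]\le\max_{p\in\mathcal N}\mathbb E_i[\psi(2a_i^Tp)]\le\mathbb E\psi(2g)+\varepsilon<\tfrac1{640}.$$
The last step uses $\mathbb E\psi(2g)\le8\int_{28}^\infty\mathbb P(g^2>s)\,ds\le32e^{-14}<10^{-4}$. General $h$ follows by scaling.

*Condition (6).* Since $|\bar y-1|\le2\varepsilon$, we have $M_{f_-}\preceq Y\preceq M_{f_+}$. Replacing the threshold in $f_\pm$ by $9$ changes the Gaussian expectations in (10) by $O(\varepsilon)$. Hence
$$Y=\alpha I+\gamma xx^T+R,\qquad \|R\|=O(\varepsilon),$$
where $\alpha=\mathbb E[g^2\mathbf 1_{|g|\le3}]$ and, by integration by parts,
$$\gamma=\mathbb E[(g^4-g^2)\mathbf 1_{|g|\le3}]=2\,\mathbb P(|g|\le3)-\frac{66e^{-9/2}}{\sqrt{2\pi}}>\frac32 .$$
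For large $m/n$, the top eigenvalue $\lambda$ of $Y$ is at least $x^TYx\ge\alpha+1$. Applying $P=I-xx^T$ to $Y\hat z=\lambda\hat z$ gives $(\lambda-\alpha)P\hat z=PR\hat z$, so $\|P\hat z\|\le\|R\|$. Consequently
$$\operatorname{dist}(z^{(0)},x)\le|\sqrt{\bar y}-1|+\sqrt2\,\|P\hat z\|=O(\varepsilon),$$
which is (6). ∎

**Lemma 2.** *Under (5), every trajectory satisfies $\sigma/10\le\|z^{(t)}\|\le4000/\sigma$ for all $t$.*

*Proof.* The bounds hold at $t=0$ because $\|z^{(0)}\|^2=\bar y$, and inactive steps preserve them. With $q=v_i^2/u_i^2$, an active step (2) reads
$$z^+=\big(I+2\mu(q-1)a_ia_i^T\big)z,\qquad\text{where } 2\mu\|a_i\|^2\le\tfrac12 .$$

If $q\le1$, the eigenvalues of this symmetric matrix lie in $[\frac12,1]$. Also $\|z\|\ge|u_i|/5\ge|v_i|/5\ge\sigma/5$. Thus $\sigma/10\le\|z^+\|\le\|z\|$.

If $q>1$, the eigenvalues lie in $[1,q]$, and $q\le6^2/(0.3\|z\|)^2$. Thus $\|z\|\le\|z^+\|\le400/\|z\|\le4000/\sigma$.

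The lemma follows by induction. ∎
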